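# MINIMAX ESTIMATION OF ORTHOGONAL FIBER GRIDS IN HIGH ORDER TENSOR MODELS WITH AN UNOBSERVED REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor field of even order $M\ge4$ and rank $d\ge3$, with separated weights and known Hölder smoothness $s\ge2$, is observed with Gaussian noise at $n$ uniform points of a convex domain in $\mathbf R^d$. Suppose that its fiber families form an orthogonal grid: any two of them cross at right angles and weave into surfaces. We show that, away from the boundary and for every $d$, the minimax rate is $n^{-s/(2s+2)}$ for the fiber directions in $\mathcal L_2$ and $n^{-s/(2s+1)}$ for an integral curve. The same rates are attained from a boundary layer of fixed width alone, provided that all families advance in a common known direction in the unobserved region. Under only one of the two grid conditions, the directions cannot be estimated faster than $n^{-s/(2s+d)}$ and are not identifiable in an open unobserved region. For complete data we also find the optimal size, on grids, of $\mathcal L_2$ confidence balls that remain valid without the grid conditions. It matches the estimation rate if and only if $d\le4$.

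*Key words and phrases:* minimax rate, integral curve, high angular resolution diffusion imaging, orthogonal coordinates, honest confidence set.

## 1. Introduction

**1.1. Formulation of the problem and results.** Let $X_1,\dots,X_n$ be independent uniform points in a bounded open convex set $G\subset\mathbf R^d$ of volume one, $d\ge3$. Consider the responses
$$Y_\ell=B\underline D(X_\ell)+\Sigma^{1/2}(X_\ell)\xi_\ell,\tag{1}$$
where $B$ is a known matrix, the $\xi_\ell$ are standard Gaussian vectors, and $\underline D$ lists the distinct entries of a tensor field of even order $M\ge4$,
$$D(x)=\sum_{i=1}^d\lambda_i(x)\,v_i(x)^{\otimes M}.\tag{2}$$
The unit vectors $v_i$ form a basis $V=(v_1,\dots,v_d)$, called the frame. The fibers of the $i$-th family solve
$$\frac{d}{dt}x^{(i)}(t,a)=v_i\big(x^{(i)}(t,a)\big),\qquad x^{(i)}(0,a)=a.$$
We write $x^{(i)}$ for the fiber from a given point $a_*$, and $\|\cdot\|_{p,T}$ for the $\mathcal L_p$-norm on $[0,T]$.

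Banerjee, Sakhanenko and Zhu [1] obtain the minimax rate $n^{-2/(d+3)}$ for such curves when $D$ is twice differentiable. In their model the $v_i$ are the pseudo-eigenvectors of $D$, and for a basis this forces orthogonality (Lemma 1). Independently, anatomists have proposed that crossing fiber families weave into surfaces, called sheets. We ask what these two properties imply together. In particular, must a fiber be observed in order to be traced?

The table gives the answer for $s$-Hölder fields, $s\ge2$, with separated weights. Its last column assumes that all families advance in a common direction in the unobserved region. The precise conditions are (A1)–(A4) below.

| Frames | Directions, $\mathcal L_2$ | One fiber | In an open unobserved region |
|---|---|---|---|
| orthogonal | $\gtrsim n^{-s/(2s+d)}$ | $\gtrsim n^{-s/(2s+d-1)}$ | not identifiable |
| forming sheets | $\gtrsim n^{-s/(2s+d)}$ | $\gtrsim n^{-(s+1)/(2s+d)}$ | not identifiable |
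| both | $\asymp n^{-s/(2s+2)}$ | $\asymp n^{-s/(2s+1)}$ | the same rates |

The exponents in the last row do not depend on $d$, although the weights $\lambda_i$ are unknown functions of $d$ variables. Thus a fiber of such a grid can be traced faster than in [1] even if no observation is made within a fixed distance of it. For complete data, we also show that the rate for the directions can be certified by a confidence ball, without assuming a grid, exactly when $d\le4$.

**1.2. Neuroimaging motivation.** Model (1) describes high angular resolution diffusion imaging, in which several fiber families may cross one voxel. Wedeen et al. [19] proposed that cerebral pathways form a curved, nearly orthogonal grid of sheets. Catani et al. [4] disputed this. Tax et al. [17] assessed the sheet property through Lie brackets and stressed that it is distinct from orthogonality. The controversy is a reason to want confidence statements that do not presuppose a grid. An unobserved region represents a part of the image where the signal is unusable.

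Koltchinskii, Sakhanenko and Cai [11] developed the limit theory for integral curves of a noisy vector field, and Sakhanenko [16] found the global minimax rate. Carmichael and Sakhanenko [3] treated high order tensors, and [1] studies the optimality of their estimator. More recently, Oh and Sakhanenko [14] derived joint limits for several curves. Chang, Hu and Mostajeran [5] obtained the rate $n^{-2/(d+3)}$ on manifolds, and $n^{-1/2}$ when measurements can be directed to the curve. Chen and Gao [6] found the rate $n^{-s/(2s+d-m)}$ for integrals of a regression function over $m$-dimensional submanifolds. For curves under a passive design, all these rates deteriorate with $d$, and all require data along the curve.

The geometry that we use is classical. Orthogonal coordinate systems obey Dupin's theorem and depend locally on functions of two variables; see Darboux [7] and Zakharov [20]. DeTurck and Yang [8] exploited the hyperbolic form of the linearized equations for $d=3$, and Lemmas 2 and 4 below are versions of their observation. A related rigidity appears in nonlinear independent component analysis [2]. On the statistical side, we borrow marginal integration from Linton and Nielsen [13], the use of derivative information to permit nonlocal averaging from Hall and Yatchew [9], and confidence balls based on loss estimation from Robins and van der Vaart [15]. We know of no earlier risk bounds for orthogonal grids. The main new tool is Proposition 1, a reconstruction operator that preserves the accuracy of integrals along fibers.

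Section 2 specifies the model, Section 3 states the results, Section 4 proves them, and Section 5 discusses their limitations.

## 2. Model

**2.1. Pseudo-eigen structure and grids.** We write $|\cdot|$ for the Euclidean norm, or for the largest norm of the entries of a frame or array. The contraction of $D$ with $k$ copies of $u$ and $M-k$ copies of $w$ is $D[u^k,w^{M-k}]$. The derivative in direction $u$ is $\nabla_u$.

In [1] and [3], pseudo-eigenpairs are obtained by repeatedly subtracting a best rank-one approximation. The "if" part of the next lemma is well known [21].

**Lemma 1.** *Let $V$ be a basis of unit vectors and $\lambda_1>\dots>\lambda_d>0$. The pairs $(\lambda_i,v_i)$ in (2) are the successive pseudo-eigenpairs of $D$ if and only if $V$ is orthonormal.*

*Proof.* A best approximation $\lambda v^{\otimes M}$ maximizes $D[v^M]$ on the unit sphere, so $D[v^{M-1},\cdot]=\lambda v$. For $(\lambda_1,v_1)$ this gives $\sum_{i\ge2}\lambda_i\langle v_i,v_1\rangle^{M-1}v_i=0$. Hence $v_1\perp v_i$ for $i\ge2$. Conversely, for orthonormal $V$ we have $D[v^M]\le\lambda_1$, with equality only at $\pm v_1$. In both directions, subtract the first term and repeat. ∎

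Families $i$ and $j$ *form sheets* if their Lie bracket satisfies
$$\nabla_{v_i}v_j-\nabla_{v_j}v_i\in\operatorname{span}(v_i,v_j)\quad\text{on }G.\tag{3}$$
By the Frobenius theorem, this means that they are tangent to a foliation by surfaces. An *orthogonal grid* is an orthonormal frame satisfying (3) for all pairs. Examples are the frames of spherical and ellipsoidal coordinates away from their singularities.

**2.2. Assumptions.** Put $G_\tau=\{x:\operatorname{dist}(x,G^c)\ge\tau\}$. Let $e_1,\dots,e_d$ be the standard basis and $e=d^{-1/2}\sum_ie_i$. Fix $s\ge2$, $L>d$ and $T,\tau_*>0$ such that the segments $a_*+[0,T]e_i$ lie in the interior of $G_*:=G_{\tau_*}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $G_*$. We write $\|\cdot\|_{C^s}$ for the Hölder norm, the maximum of the usual suprema and seminorms. For integer $s$ it requires Lipschitz derivatives of order $s-1$.

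Fix also a known nonempty compact set $\Omega\subset G_*$, the unobserved region.

**(A1)** $\|\lambda_i\|_{C^s},\|v_i\|_{C^s}\le L$. On $G$ we have $|v_i|=1$, $|\det V|\ge1/L$ and $\lambda_i-\lambda_{i+1}\ge1/L$, where $\lambda_{d+1}=0$.

**(A2)** $\langle v_i(x),e\rangle\ge1/L$ for all $i$ and all $x\in\Omega$.

**(A3)** $x^{(i)}(t)\in G_*$ for all $i$ and $0\le t\le T$.

**(A4)** The response $Y_\ell$ is observed only if $X_\ell\notin\Omega$. The matrix $B^\top B$ is invertible, and the eigenvalues of $\Sigma$ lie in a known compact subset of $(0,\infty)$. The $\xi_\ell$ are independent of each other and of the design.

If $\Omega$ is a single point, the data are complete and (A2) serves to fix the signs of the $v_i$. If $\Omega=G_*$, only a boundary layer of width $\tau_*$ is observed, and (A2) prevents fibers from being trapped inside it.

Let $\mathcal D$ be the class of fields (2) satisfying (A1)–(A3). Let $\mathcal D_\perp$ be its subclass with orthonormal frames, and $\mathcal D_{\rm sh}$ its subclass satisfying (3) for all pairs. The grid class is $\mathcal G=\mathcal D_\perp\cap\mathcal D_{\rm sh}$.

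The constants $c,C>0$ and those implicit in $O(\cdot)$ may depend on all the fixed quantities above, but not on $n$ or on the fields. Estimators may also use these fixed quantities.

## 3. Main results

**3.1. Theorems.** Let $(\Lambda,r_n)$ be any of the following pairs of a loss and a rate, where $1\le i\le d$ and $1\le p\le\infty$:
$$\big(\|\widehat X^{(i)}-x^{(i)}\|_{p,T},\ n^{-\frac{s}{2s+1}}\big),\qquad\big(\|\widehat V-V\|_2,\ n^{-\frac{s}{2s+2}}\big),\qquad\Big(\|\widehat V-V\|_\infty,\ \big(\tfrac{\ln n}{n}\big)^{\frac{s}{2s+2}}\Big).$$

**Theorem 1.** *Assume (A1)–(A4). Even if the responses in $\Omega$ are revealed,*
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{D\in\mathcal G}\ r_n^{-1}\mathbf E\Lambda>0.$$

**Theorem 2.** *Assume (A1)–(A4). There are estimators, using only the responses outside $\Omega$, such that*
$$\limsup_{n\to\infty}\ \sup_{D\in\mathcal G}\ r_n^{-1}\mathbf E\Lambda<\infty.$$

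Neither of the two grid conditions suffices for Theorem 2.

**Theorem 3.** *Assume (A1)–(A4).*

1. *On each of $\mathcal D_\perp$ and $\mathcal D_{\rm sh}$, the minimax risk for $\|\widehat V-V\|_2$ is at least $cn^{-s/(2s+d)}$.*
2. *On each of these classes, $V$ is not identifiable if $\Omega$ has an interior point, and $x^{(i)}$ is not identifiable if $a_*$ is such a point.*
3. *The minimax risk for $\|\widehat X^{(i)}-x^{(i)}\|_{p,T}$ is at least $cn^{-s/(2s+d-1)}$ on $\mathcal D_\perp$ and at least $cn^{-(s+1)/(2s+d)}$ on $\mathcal D_{\rm sh}$.*

*For $d=3$, the assertions about $V$ already hold if any single one of the three orthogonality conditions or three sheet conditions is removed from the definition of $\mathcal G$.*

The second rate in part 3 is slower than $n^{-s/(2s+1)}$ only when $d\ge4$. So for $d=3$ and complete data, we do not claim that orthogonality is needed for the fiber rate.

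Fix $0<\alpha<1/4$. A ball with data-dependent center $\overline V$ and radius $\widehat R$ is called *honest* if
$$\liminf_{n\to\infty}\inf_{D\in\mathcal D}\mathbf P\big(\|\overline V-V\|_2\le\widehat R\big)\ge1-\alpha.$$

**Theorem 4.** *Assume (A1)–(A4), with $\Omega$ a single point. Put*
$$R_n=\begin{cases}n^{-s/(2s+2)},&d\le4,\\ n^{-2s/(4s+d)},&4\le d\le4s,\\ n^{-1/4},&d\ge4s.\end{cases}$$
*Every honest ball satisfies $\sup_{\mathcal G}\mathbf E\widehat R\ge cR_n$ for large $n$, and some honest ball satisfies $\sup_{\mathcal G}\mathbf E\widehat R\le CR_n$.*

**3.2. Parametric subclasses of tensors.** Take $a_*=0$ and $\lambda_i=d+1-i$. Let $D_0$ be the field with the constant frame $V_0=(e_1,\dots,e_d)$. Choose an even smooth function $\varphi\ge0$, compactly supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For $I\subset\{1,\dots,d\}$ put $\varphi_I(x)=\prod_{k\in I}\varphi(x_k)$.

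For small $b>0$, let $z_0=0,z_1,\dots$ be the points of the lattice $2b\,\mathbf Z^I\times\{0\}$ in a fixed small cube around the origin. There are $\asymp b^{-|I|}$ of them. Below, $\sigma_m\in\{-1,0,1\}$ and $c_0$ is a small constant.

*Rotations.* Let $V_\sigma(x)$ be obtained from $V_0$ by rotating $e_1,e_2$ in their plane through the angle
$$c_0b^s\sum_m\sigma_m\varphi_I\big((x-z_m)/b\big).\tag{4}$$
For small $c_0$ and $b$, the resulting field $D_\sigma$ belongs to $\mathcal D_\perp$. If $I\subset\{1,2\}$, it belongs to $\mathcal G$, because the bracket of $v_1,v_2$ lies in their plane and all other brackets vanish.

*Local deformations.* Let $I=\{1,\dots,d\}$ and, for small real $q$, put
$$u_1(x)=x_1+q\,x_1x_2\varphi_I(x).$$
For $k\ge2$, let $u_k$ be constant along the gradient lines of $u_1$ and equal to $x_k$ on $\{x_1\le-1\}$. Since $u_1$ is odd in $x_1$, each gradient line is symmetric about $\{x_1=0\}$. Hence $u(x)=x$ outside a compact subset of $(-1,1)^d$. Also $\nabla u_1\perp\nabla u_k$ for $k\ge2$. We form two frames from $u$.

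- The normalized coordinate vectors $\partial/\partial u_i$ satisfy (3) for all pairs, and $v_1\perp v_k$ for $k\ge2$.
- The Gram–Schmidt frame of $\nabla u_1,\dots,\nabla u_d$ is orthonormal. For $d=3$ it satisfies (3) for the pairs $(2,3)$ and $(1,3)$, which are tangent to the level sets of $u_1$ and $u_2$.

Both frames are smooth in $(x,q)$, equal $V_0$ at $q=0$, and have $v_1=\nabla u_1/|\nabla u_1|$. For either frame, define $V_\sigma$ by placing a copy scaled by $b$ at each $z_m$, with $q=\sigma_mc_0b^s$. Conditions (A1)–(A3) again hold for small $c_0$ and $b$.

**3.3. A transport lemma and ideas of the proofs.** For two frames $V,\widetilde V$, let $(\widetilde\omega_j)$ be the basis dual to $\widetilde V$, and put
$$w_i=v_i-\widetilde v_i,\qquad\theta_{ij}=\langle v_i,\widetilde\omega_j\rangle\quad(i\ne j).$$
For orthonormal frames, $\widetilde\omega_j=\widetilde v_j$ and
$$w_i=\sum_{j\ne i}\theta_{ij}\widetilde v_j+O(|w|^2),\qquad\theta_{ij}+\theta_{ji}=O(|w|^2).\tag{5}$$

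**Lemma 2.** *Let $V,\widetilde V$ be frames of fields in $\mathcal G$, and put $\kappa_{ik}=\langle\nabla_{\widetilde v_k}\widetilde v_i,\widetilde v_k\rangle$. For distinct $i,j,k$ we have $|\nabla_{\widetilde v_k}\theta_{ij}|\le C|w|$ and*
$$\nabla_{\widetilde v_k}\theta_{ij}=(\kappa_{ik}-\kappa_{ij})\theta_{kj}-(\kappa_{jk}-\kappa_{ji})\theta_{ki}+O\big(|w|^2+|w||\nabla w|\big).\tag{6}$$

*Proof.* The numbers $\Gamma_{kij}=\langle\nabla_{v_k}v_i,v_j\rangle$ are antisymmetric in $i,j$. For distinct indices, (3) makes them symmetric in $k,i$. Therefore
$$\Gamma_{kij}=\Gamma_{ikj}=-\Gamma_{ijk}=-\Gamma_{jik}=\Gamma_{jki}=\Gamma_{kji}=-\Gamma_{kij},$$
so they vanish. This is Dupin's theorem. Applied to $\widetilde V$, it gives $\nabla_{\widetilde v_k}\widetilde v_j=\kappa_{jk}\widetilde v_k$. Differentiating $\theta_{ij}$ and subtracting $\Gamma_{kij}=0$, we get
$$\nabla_{\widetilde v_k}\theta_{ij}=\kappa_{jk}\theta_{ik}-\langle\nabla_{w_k}v_i,\widetilde v_j\rangle-\langle\nabla_{v_k}v_i,w_j\rangle.$$
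This is $O(|w|)$. Replacing $V$ by $\widetilde V$ in the two inner products costs the remainder in (6). They become $\kappa_{ij}\theta_{kj}-\kappa_{ji}\theta_{ki}$ and $\kappa_{ik}\theta_{jk}$, respectively. Now use (5). ∎

Think of $\widetilde V$ as a pilot estimator. Equation (6) allows us to average $\theta_{ij}$ over a fixed distance in $d-2$ directions and then correct for the averaging. Only two directions need smoothing, and only one remains after integration along a fiber.

The correction integrates $\theta_{kj}$ and $\theta_{ki}$ along fibers of family $k$, which is their own family. It therefore involves only quantities that can be estimated at the faster rate. Taking the averages upstream carries the reconstruction across $\Omega$. Finally, a fixed number of repetitions on fresh subsamples removes the effect of the nonlinearity and of the unknown weights.

## 4. Proofs

Throughout this section $n$ is large.

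**4.1. Proofs of Theorems 1 and 3.** For complete data, the Kullback–Leibler divergence between the sample laws under $D$ and $D'$ is $\frac n2\int_G|\Sigma^{-1/2}B(\underline D-\underline D')|^2$. Discarding responses cannot increase it. For the families of Section 3.2, with $h=\sum_m|\sigma_m-\sigma'_m|$, this gives
$$\mathrm{KL}(\mathbf P_\sigma,\mathbf P_{\sigma'})\le Cc_0^2nb^{2s+|I|}h,\qquad\|V_\sigma-V_{\sigma'}\|_2^2\ge cc_0^2b^{2s+|I|}h.\tag{7}$$

We use three standard facts [18, Ch. 2]. Two hypotheses with bounded divergence give a risk bound of the order of their separation. For $N$ hypotheses with pairwise divergences at most $A$, every test has maximal error probability at least $1-(A+\ln2)/\ln N$ (Fano). For large $m$, the cube $\{0,1\}^m$ contains at least $2^{m/8}$ points at mutual Hamming distances at least $m/8$ (Varshamov–Gilbert).

*Fibers.* By permuting coordinates, we may take $i=1$. Compare $D_0$ with a single rotation at $z_0$, where $1\notin I$ and $b=n^{-1/(2s+|I|)}$. Since $b^s=o(b)$, the perturbed fiber stays in the region where the angle (4) equals $c_0b^s$. It is thus a straight line, at distance at least $cb^s$ from the original fiber in every norm $\|\cdot\|_{p,T}$. The divergence is bounded. The choices $I=\{2\}$ and $I=\{2,\dots,d\}$ give the bounds on $\mathcal G$ and $\mathcal D_\perp$.

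For a single local deformation at $z_0$, the fiber leaves the deformed cube with second coordinate
$$b\Big(q\int_0^1t\varphi(t)\,dt+O(q^2)\Big)\asymp b^{s+1}$$
and then runs parallel to $e_1$. Taking $b=n^{-1/(2s+d)}$ gives the bound on $\mathcal D_{\rm sh}$.

*Directions.* Take $b=n^{-1/(2s+|I|)}$ and a Varshamov–Gilbert family. By (7) and Fano's inequality, if $c_0$ is small, every estimator satisfies
$$\max_\sigma\mathbf P_\sigma\big(\|\widehat V-V_\sigma\|_2\ge cn^{-s/(2s+|I|)}\big)\ge3/4.\tag{8}$$
Rotations with $I=\{1,2\}$ give the bound in Theorem 1, and local deformations give the bound in Theorem 3.

For the supremum norm, take $I=\{1,2\}$, $b=(\ln n/n)^{1/(2s+2)}$, and the rotations with one $\sigma_m$ equal to $1$ and the others zero. There are $\asymp b^{-2}$ of them, their separation is $\asymp b^s$, and their divergences are at most $Cc_0^2\ln n$. Fano's inequality applies again.

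*Identifiability.* A fixed small local deformation supported in $\Omega$ changes $V$ but not the law of the data. If it is centered at $a_*$, it also changes $x^{(1)}$. For $d=3$, each of the two deformed frames satisfies five of the six grid conditions. Permuting coordinates covers all six cases. ∎

**4.2. Deterministic lemmas.** Let $\Omega^r$ be the open $r$-neighborhood of $\Omega$. Fix $0<r_0\le\tau_*/8$ so small that every frame from $\mathcal D$ satisfies
$$\langle v_i,e\rangle\ge1/(2L)\quad\text{on }\Omega^{4r_0}.\tag{9}$$
To define fibers for all times, extend frames to $\mathbf R^d$ by nearest-point projection onto $\overline G$. We shall use Landau's inequality: if $\|f\|_{C^s}\le C$ and $|f|\le\varepsilon$ on a ball of fixed radius, then $|\nabla f|\le C\sqrt\varepsilon$ at its center.

**Lemma 3.** *Let $D,\widetilde D\in\mathcal D$ and fix a point of $G$. If $|w|\le1$, then $|\theta|\asymp|w|$ and*
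$$D[\widetilde\omega_i^{M-1},\widetilde\omega_j]=\lambda_i\theta_{ij}+O(|w|^2),\qquad i\ne j.\tag{10}$$
*In all cases, after changing the signs of some $\widetilde v_i$, we have $|w|+\max_i|\lambda_i-\widetilde\lambda_i|\le C|D-\widetilde D|$.*

*Proof.* Clearly $|\theta|\le C|w|$. The component of $w_i$ orthogonal to $\widetilde v_i$ is $O(|\theta|)$, and its length is at least $|w_i|/2$ when $|w_i|\le1$. Hence $|\theta|\asymp|w|$. Formula (10) follows by expanding (2).

Suppose that $D=\widetilde D$. Contracting with $M-2$ copies of $\widetilde\omega_i$ gives
$$\widetilde\lambda_i\widetilde v_i^{\otimes2}=\sum_k\lambda_k\langle v_k,\widetilde\omega_i\rangle^{M-2}v_k^{\otimes2}.$$
Comparing ranks, we see that $\widetilde v_i=\pm v_k$ for some $k$. The corresponding weights then agree, and their ordering forces $k=i$. (This is a simple case of Kruskal's uniqueness theorem [12].)

By compactness, if $|D-\widetilde D|$ is small, so is $|w|$ after a change of signs. Since $\widetilde D[\widetilde\omega_i^{M-1},\widetilde\omega_j]=0$, formula (10) then gives $|w|\le C|D-\widetilde D|$. For the weights, compare $D[\widetilde\omega_i^M]=\lambda_i+O(|w|)$ with $\widetilde D[\widetilde\omega_i^M]=\widetilde\lambda_i$. If $|D-\widetilde D|$ is not small, the claim is trivial. ∎

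**Lemma 4.** *If two frames from $\mathcal G$ satisfy $|w|\le\varepsilon$ on $\partial\Omega^{r_0}$, then $|w|\le C\varepsilon$ on $\Omega^{r_0}$.*

*Proof.* We may assume that $\varepsilon$ is small. Let $F(t)$ be the larger of $\varepsilon$ and the supremum of $|w|$ over $\Omega^{r_0}\cap\{\langle x,e\rangle\le t\}$. Then $F(t_0)=\varepsilon$ at $t_0=\inf_G\langle x,e\rangle$.

Follow any fiber of $\widetilde V$ backward from a point of $\Omega^{r_0}$. By (9), $\langle x,e\rangle$ decreases at speed at least $1/(2L)$ until the fiber reaches $\partial\Omega^{r_0}$. As $w$ is Lipschitz, this shows that $F$ is Lipschitz.

Given $i\ne j$, integrate the first bound of Lemma 2 along such a fiber of a family $k\notin\{i,j\}$. As long as $F(t)\le1$, Lemma 3 yields $F(t)\le C\varepsilon+C\int_{t_0}^tF$. Gronwall's inequality gives $F(t)\le C\varepsilon$, so $F$ never reaches $1$. ∎

**Lemma 5.** *There is $\rho_0>0$ with the following property. For every frame $\widetilde V$ from $\mathcal G$ and every $a\in G_{\tau_*/8}$, there is a chart $\Phi:(-\rho_0,\rho_0)^d\to G$ such that $\Phi(0)=a$, $\|\Phi\|_{C^s}\le C$, and*
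$$\partial_i\Phi=H_i\,\widetilde v_i\circ\Phi,\qquad1/2\le H_i\le2.$$
*The maps $\Phi^{-1}$ and $H_i$ are $C$-Lipschitz.*

*Proof.* Fix $j$. By (3) and the Frobenius theorem, the hyperplanes spanned by $\widetilde v_i$, $i\ne j$, are tangent to a foliation. Define $\Psi_j(t_1,\dots,t_d)$ by starting at $a$, following $\widetilde v_j$ for time $t_j$, and then following each remaining $\widetilde v_i$ for time $t_i$. This map is bounded in $C^s$ and has derivative $\widetilde V(a)$ at zero. It therefore has an inverse, bounded in $C^s$, on a ball of fixed radius.

The $j$-th component $u_j$ of this inverse is constant along the leaves. Thus $\nabla_{\widetilde v_i}u_j=0$ for $i\ne j$, and $\nabla_{\widetilde v_j}u_j(a)=1$. Take $\Phi=(u_1,\dots,u_d)^{-1}$ on a small cube, with $H_i=(1/\nabla_{\widetilde v_i}u_i)\circ\Phi$. ∎

Put
$$\psi_k=(\ln n/n)^{s/(2s+k)},\qquad\eta=\psi_d^{1/2}.$$
Call two frames *$(\varepsilon,\delta)$-close on $G_\tau$* if $|w|\le\varepsilon$ on $G_\tau$ and
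$$|x^{(i)}(t,a)-\widetilde x^{(i)}(t,a)|\le\delta\quad\text{for all }i,\ t\ge0,\ a\in G_{\tau+t}.$$

For the rest of this subsection, fix $\tau_*/8\le\tau<\tau'\le\tau_*/2$ and put $\bar\tau=(\tau+\tau')/2$. Assume that $V$ and the pilot $\widetilde V$ come from $\mathcal G$ and are $(\varepsilon,\delta)$-close on $G_\tau$, with $\varepsilon,\delta=O(\psi_d)$.

An *$i$-arc* is a piece of a pilot fiber of family $i$. For an arc or segment $\gamma$ of length $|\gamma|$, integration by parts gives
$$\Big|\int_\gamma gf\Big|\le\big(\sup|g|+|\gamma|\operatorname{Lip}g\big)\sup_{\gamma'\subset\gamma}\Big|\int_{\gamma'}f\Big|,\tag{11}$$
where $\gamma'$ ranges over subarcs.

**Lemma 6.** *Let $\widetilde x$ parametrize an $i$-arc $\gamma\subset G_{\bar\tau}$ of bounded length, and let $x$ be the fiber of $v_i$ with the same initial point. Then $|\int_\gamma\theta_{ij}|\le C\delta$ and*
$$x(t)=\widetilde x(t)+\sum_{j\ne i}\int_0^tU(t,t')\,(\theta_{ij}\widetilde v_j)(\widetilde x(t'))\,dt'+O(\varepsilon^2+\eta\delta),\tag{12}$$
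*where $U$ is the propagator of the equation $\dot z=\nabla\widetilde v_i(\widetilde x)z$.*

*Proof.* Cut $\gamma$ into boundedly many pieces of length at most $\bar\tau-\tau$. Closeness on each piece and Lipschitz dependence on initial points show that $z=x-\widetilde x$ is $O(\delta)$. Hence
$$\int_0^tw_i(\widetilde x)=z(t)-\int_0^t\big(v_i(x)-v_i(\widetilde x)\big)=O(\delta).$$
Since $\theta_{ij}=\langle w_i,\widetilde v_j\rangle$, inequality (11) gives the first claim. By Landau's inequality, $|\nabla w|\le C\eta$ near $\gamma$. Therefore $\dot z=\nabla\widetilde v_i(\widetilde x)z+w_i(\widetilde x)+O(\delta^2+\eta\delta)$. Variation of constants and (5) give (12). ∎

*Charts and averages.* For a small constant $\rho$, put
$$Q=[-\rho,\rho/(32dL)]^d,\qquad Q^-=\{y\in Q:\min_ky_k\le-\rho/2\}.$$
We take $\rho$ so small that every chart of Lemma 5 maps $[-2\rho,2\rho]^d$ within distance $\min(r_0,\tau'-\bar\tau)$ of its center. One more smallness condition appears in the proof of Proposition 1.

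Fix $0<r<\rho/(16L)$ such that $\Phi(Q)$ always contains the ball of radius $2r$ about the center. Cover $G_{\tau'}$ by finitely many balls of radius $r$ with centers $a_\nu\in G_{\tau'}$. Let $\chi_\nu$ be smooth functions supported in these balls, with sum $1$ on $G_{\tau'}$. Let $\Phi_\nu$ be the pilot chart at $a_\nu$.

Call $\nu$ *outer* if $a_\nu\notin\Omega^{3r_0}$, and *inner* otherwise. Outer charts avoid $\Omega^{2r_0}$, while inner charts lie in $\Omega^{4r_0}\subset G_{\tau'}$.

Let $E_k$ denote averaging over $y_k\in[-\rho,-\rho/2]$. For an array $f=(f_{ij})_{i\ne j}$ on $Q$, put
$$(Pf)_{ij}=\Big(\prod_{k\notin\{i,j\}}E_k\Big)f_{ij}.$$
Since $d\ge3$, the array $Pf$ depends only on the values of $f$ on $Q^-$.

For a continuous array on $\mathbf R^d$ and $0\le\beta\le1$, define
$$[f]_\beta=\max_{i\ne j}\ \sup_\gamma\ |\gamma|^{-\beta}\Big|\int_\gamma f_{ij}\Big|,$$
where $\gamma$ ranges over $i$-arcs of length at most one. For arrays on $Q$, use segments parallel to $e_i$ instead. Note that $[f]_1=\sup|f|$. For a random array with $\mathbf E\sup|f|^4<\infty$, define $[\![f]\!]_\beta$ by replacing the absolute value of the integral with its $\mathcal L_4(\mathbf P)$-norm.

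**Proposition 1.** *There is a linear operator $\mathcal R$, depending only on the pilot, that maps families $p=(p^\nu)_{\nu\text{ outer}}$ of continuous arrays on $Q$ to continuous arrays on $\mathbf R^d$, such that*
$$[\mathcal Rp]_\beta\le C\max_\nu[p^\nu]_\beta,\qquad[\![\mathcal Rp]\!]_\beta\le C\max_\nu[\![p^\nu]\!]_\beta.\tag{13}$$
*If $p^\nu=P(\theta\circ\Phi_\nu)$ for every outer $\nu$, then $|\mathcal Rp-\theta|\le C\varepsilon^{3/2}$ on all of $G_{\tau'}$.*

*Proof. Step 1: one chart.* Write $\theta$ for $\theta\circ\Phi$. By (6) and Landau's inequality,
$$\partial_k\theta_{ij}=A_{ijk}\theta_{kj}-A_{jik}\theta_{ki}+O(\varepsilon^{3/2}),\qquad A_{ijk}=H_k\cdot(\kappa_{ik}-\kappa_{ij})\circ\Phi.$$
Because $s\ge2$, the coefficients are bounded and Lipschitz, uniformly in $\rho$.

Let $J_k$ denote integration in the $k$-th variable from $0$ to $y_k$. Let $\Pi_{ijk}$ be the product of the $E_l$ with $l<k$ and $l\notin\{i,j\}$. Then
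$$1-E_k=(1-E_k)J_k\partial_k,\qquad1-\prod_{k\notin\{i,j\}}E_k=\sum_{k\notin\{i,j\}}\Pi_{ijk}(1-E_k).$$
Consequently,
$$\theta=P\theta+\mathcal K\theta+O(\varepsilon^{3/2}),\tag{14}$$
where
$$(\mathcal Kf)_{ij}=\sum_{k\notin\{i,j\}}\Pi_{ijk}(1-E_k)J_k\big(A_{ijk}f_{kj}-A_{jik}f_{ki}\big).$$
Here $J_k$ acts only on entries whose first index is $k$. So (11) gives $\sup|\mathcal Kf|\le C\rho^\beta[f]_\beta$, and hence
$$[\mathcal Kf]_\beta\le(2\rho)^{1-\beta}\sup|\mathcal Kf|\le C\rho[f]_\beta.$$
This constant does not depend on $\rho$. Choose $\rho$ with $C\rho\le1/2$. Then $1-\mathcal K$ is invertible on continuous arrays, and its inverse has norm at most $2$ in each $[\cdot]_\beta$. Also $[Pf]_\beta\le[f]_\beta$, since the averages applied to $f_{ij}$ commute with integration in $y_i$.

*Step 2: crossing $\Omega$.* List the outer charts first, and then the inner charts in increasing order of $\langle a_\nu,e\rangle$. In an inner chart, (9) gives $\partial_k\langle\Phi_\nu,e\rangle\in[1/(4L),2]$. For $y\in Q^-$ it follows that
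$$\langle\Phi_\nu(y)-a_\nu,e\rangle\le-\frac{\rho}{8L}+\frac{2d\rho}{32dL}=-\frac{\rho}{16L}<-r.$$
Thus every ball of the cover that meets $\Phi_\nu(Q^-)$ has an earlier index, and $\sum_{\nu'<\nu}\chi_{\nu'}=1$ on that set.

Define arrays $f^\nu$ on $\Phi_\nu(Q)$ recursively by $f^\nu\circ\Phi_\nu=(1-\mathcal K_\nu)^{-1}p^\nu$. For outer $\nu$ the array $p^\nu$ is given. For inner $\nu$ put
$$p^\nu=P\Big(\Big(\sum_{\nu'<\nu}\chi_{\nu'}f^{\nu'}\Big)\circ\Phi_\nu\Big).$$
Finally, set $\mathcal Rp=\sum_\nu\chi_\nu f^\nu$.

*Step 3: bounds.* In a chart, $i$-arcs are coordinate segments with length element $H_i\,dy_i$. By (11), the two definitions of $[\cdot]_\beta$ are therefore equivalent there. Cut an arbitrary arc of length at most one into boundedly many pieces of length at most $r$. Each piece that meets the support of $\chi_\nu$ lies in $\Phi_\nu(Q)$. Hence $[\chi_\nu f^\nu]_\beta\le C[p^\nu]_\beta$.

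Induction over the fixed number of charts proves the first bound in (13). The argument uses only integration by parts and the triangle inequality, so Minkowski's inequality gives the second bound in the same way. For the last assertion, (14) and the same induction give $f^\nu=\theta+O(\varepsilon^{3/2})$ on each $\Phi_\nu(Q)$. ∎

**4.3. Proof of Theorem 2.** Fix an integer $J>(4s+2d)/s$, so that $\eta^J\le1/n$. Fix margins $\tau_*/8=\tau_0<\dots<\tau_{2J+1}=\tau_*/2$. Split the sample into $2J+2$ parts of size $n'\asymp n$.

Fix also a countable subset of $\mathcal G$ that is dense for uniform convergence of weights and frames. To *select* a field with a given property means to take the first member of this subset having that property, or $D_0$ if there is none. All pilots then take countably many values, which ensures measurability.

*Step 1: stochastic bounds.* Define tensors $Z_\ell$ by $\underline Z_\ell=(B^\top B)^{-1}B^\top Y_\ell$. Given $X_\ell$, the tensor $Z_\ell$ is Gaussian with mean $D(X_\ell)$ and bounded covariance. Let $S(W)$ be the centered subsample average of $W(X_\ell)$ times a linear form in $Z_\ell$ whose coefficients are bounded functions of $X_\ell$. Put $W_\infty=\sup|W|$ and $W_1=\int|W|$. Expanding the fourth power gives
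$$\mathbf ES(W)^4\le C\big(n^{-2}W_\infty^2W_1^2+n^{-3}W_\infty^3W_1\big).\tag{15}$$
If $W_1\le C$, $W_\infty\le Cb^{-k}$ and $nb^k\ge\ln n$, then Bernstein's inequality gives
$$|S(W)|\le C\sqrt{\ln n/(nb^k)}\tag{16}$$
outside an event whose probability is at most any prescribed power of $1/n$.

Each family of functions $W$ used below depends on a bounded finite-dimensional parameter, with a Lipschitz constant polynomial in $n$. By Markov's inequality, the average of the $|Z_\ell|$ is at most $n$ with probability $1-O(1/n)$. A union bound over a polynomially fine net therefore makes (16) uniform over the family, with probability $1-O(1/n)$.

Let $K$ be a smooth compactly supported product kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_b=b^{-d}K(\cdot/b)$.

*Step 2: the first pilot.* On the first subsample, take $b=\psi_d^{1/s}$ and form $n'^{-1}\sum_\ell K_b(X_\ell-x)Z_\ell$. By (16), with probability $1-O(1/n)$ this is within $C\psi_d$ of $D$ on $G_{\tau_0}\setminus\Omega^{r_0}$. Select a field $D^0$ within $2C\psi_d$ of the estimate on that set. By Lemma 3, its weights $\lambda_i^0$ and its frame $V^0$ have error $O(\psi_d)$ there, up to signs.

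The signs are correct. Indeed, they are constant along the segment from any point of this set toward $\Omega$ until it reaches $\partial\Omega^{r_0}$, where (9) determines them. Lemma 4 extends the bound for the frame to $\Omega^{r_0}$. By Gronwall's inequality, $V^0$ and $V$ are $(C\psi_d,C\psi_d)$-close on $G_{\tau_0}$.

On the outer charts of all subsequent steps, Landau's inequality gives
$$|\mu_i|+|\nabla\mu_i|\le C\eta,\qquad\mu_i:=\lambda_i/\lambda_i^0-1.\tag{17}$$

*Step 3: one correction.* Condition on the preceding subsamples. Suppose that (17) holds and that the current pilot $\widetilde V$ is $(\varepsilon,\delta)$-close to $V$ on $G_\tau$, where $\varepsilon,\delta=O(\psi_d)$ are known bounds. Let $\tau'$ be the next margin. In each outer chart, use a fresh subsample to form
$$\widehat m_{ij}(y)=\frac1{n'}\sum_\ell\frac{K_b(y_\ell-y)}{|\det\nabla\Phi(y_\ell)|}\,\frac{Z_\ell[\widetilde v_i(X_\ell)^{M-1},\widetilde v_j(X_\ell)]}{\lambda_i^0(X_\ell)},\qquad y\in Q.$$
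Here $y_\ell=\Phi^{-1}(X_\ell)$, and the sum runs over $X_\ell\in\Phi([-2\rho,2\rho]^d)$. All these responses are observed.

The mean of $\widehat m_{ij}$ is a kernel smoothing of $m_{ij}\circ\Phi$, where $m_{ij}=D[\widetilde v_i^{M-1},\widetilde v_j]/\lambda_i^0$. This composition is bounded in $C^s$, so the bias is $O(b^s)$. By (10), $m_{ij}=(1+\mu_i)\theta_{ij}+O(\varepsilon^2)$.

Set $\widehat\theta=\mathcal R(P\widehat m)$, suppressing the chart index. Proposition 1 gives
$$\widehat\theta-\theta=\mathcal RS+\mathcal Rg+O(b^s+\varepsilon^{3/2})\quad\text{on }G_{\tau'},\tag{18}$$
where $S=P\widehat m-\mathbf EP\widehat m$ and $g=P\big((\mu_i\theta_{ij})\circ\Phi\big)$. By (11), (13), (17) and Lemma 6,
$$[\mathcal Rg]_1\le C\eta\varepsilon,\qquad[\mathcal Rg]_0\le C\eta\delta.\tag{19}$$

A point value of $S_{ij}$ has the form $S(W)$ with $W_\infty\le Cb^{-2}$ and $W_1\le C$. Its integral over a segment $\gamma$ parallel to $e_i$ has this form with
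$$W_\infty\le C\min(b^{-1},|\gamma|b^{-2}),\qquad W_1\le C|\gamma|.$$
All our bandwidths satisfy $nb^2\ge\ln n$. Thus (13) and (16) give, with probability $1-O(1/n)$,
$$[\mathcal RS]_1\le C\sqrt{\ln n/(nb^2)},\qquad[\mathcal RS]_0\le C\sqrt{\ln n/(nb)}.\tag{20}$$
Likewise, (13) and (15) give
$$[\![\mathcal RS]\!]_1\le C(nb^2)^{-1/2},\qquad[\![\mathcal RS]\!]_{1/2}\le C(nb)^{-1/2}.\tag{21}$$

Estimate the directions by $\widehat v_i=\widetilde v_i+\sum_{j\ne i}\widehat\theta_{ij}\widetilde v_j$. Estimate the fibers by substituting $\widehat\theta$ in (12) and dropping the remainder. Use $b=\psi_2^{1/s}$ for the directions and $b=\psi_1^{1/s}$ for the fibers. By (5), (11), (12) and (18)–(20), the respective errors are at most
$$\varepsilon^+=C(\psi_2+\eta\varepsilon),\qquad\delta^+=C(\psi_1+\varepsilon^{3/2}+\eta\delta).\tag{22}$$
The first bound is uniform on $G_{\tau'}$, and the second is uniform over $t\ge0$ and $a\in G_{\tau'+t}$.

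Select a field whose directions and fibers are within $2\varepsilon^+$ and $2\delta^+$ of these estimates. On the event (20), such a field exists by density. Its frame is $(3\varepsilon^+,3\delta^+)$-close to $V$ on $G_{\tau'}$ and becomes the next pilot.

*Step 4: conclusion.* By (22), after $J$ corrections we have $\varepsilon\le C\psi_2$. Since $3s/(4s+4)>s/(2s+1)$, we have $\psi_2^{3/2}=o(n^{-s/(2s+1)})$. After $J$ further corrections we therefore also have $\delta\le C\psi_1$. The total failure probability is $O(1/n)$. The pilot at this stage proves the assertion for $\|\cdot\|_\infty$.

On the last subsample, compute the estimates of Step 3 with new bandwidths and without selection. For the directions, take $b=n^{-1/(2s+2)}$. By (18), (19) and (21), the conditional $\mathcal L_4(\mathbf P)$ error at each point of $G_*$ is
$$O\big(n^{-s/(2s+2)}+\eta\psi_2\big)=O\big(n^{-s/(2s+2)}\big).$$
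Integration over $G_*$ gives the bound for $\|\cdot\|_2$.

For the fibers, take $b=n^{-1/(2s+1)}$. By (A3) and Gronwall's inequality, the pilot fiber $\widetilde x^{(i)}$ from $a_*$ stays in $G_{\tau_*/2}$ up to time $T$. By (21), the processes $F_j(t)=\int_0^t(\mathcal RS)_{ij}(\widetilde x^{(i)})$ satisfy
$$\mathbf E|F_j(t)-F_j(t')|^4\le C(nb)^{-2}|t-t'|^2.$$
Kolmogorov's continuity criterion gives $\mathbf E\sup_t|F_j(t)|\le C(nb)^{-1/2}$. Combining this with (11), (12), (18) and (19), we obtain the conditional bound
$$\mathbf E\|\widehat X^{(i)}-x^{(i)}\|_{\infty,T}\le C\big((nb)^{-1/2}+b^s+\psi_2^{3/2}+\eta\psi_1\big)\le Cn^{-s/(2s+1)}.$$
This covers every $p$. Finally, project the estimated directions onto the unit ball and the estimated fibers onto $\overline G$. The errors do not increase, and the failure event contributes $O(1/n)$ to each risk. ∎

**4.4. Proof of Theorem 4.** *Lower bound.* For large $n$, an honest ball fails to cover with probability at most $1/4$. Apply (8), with $I=\{1,2\}$, to its center. For some field in $\mathcal G$ we get $\mathbf P(\widehat R\ge cn^{-s/(2s+2)})\ge1/2$. This settles the case $d\le4$.

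For $d>4$ we use Ingster's mixture method [10]. Take the rotations (4) with $I=\{1,\dots,d\}$, $b^s=R_n$ and independent uniform signs $\sigma_m$. Then
$$\|V_\sigma-V_0\|_2\ge c_1R_n,\qquad n^2b^{4s+d}\le1,\qquad nb^{4s}\le1,$$
where $c_1>0$ depends on $c_0$.

Put $\Delta_\sigma=\Sigma^{-1/2}B(\underline D_\sigma-\underline D_0)$. On the $m$-th cube, its part odd in $\sigma_m$ is $O(c_0b^s)$ and its even part is $O(c_0^2b^{2s})$. Let $\sigma'$ be an independent copy of $\sigma$. The Gaussian likelihood formula and the bound $\exp z\le1+z+z^2$ for $|z|\le1$ give
$$\int\frac{d\mathbf P_\sigma}{d\mathbf P_0}\,d\mathbf P_{\sigma'}=\Big(\int_G\exp\langle\Delta_\sigma,\Delta_{\sigma'}\rangle\Big)^n\le\exp\Big(n\sum_m\zeta_m+Cc_0^4nb^{4s}\Big).$$
Here $\zeta_m$ is the integral of $\langle\Delta_\sigma,\Delta_{\sigma'}\rangle$ over the $m$-th cube, minus its mean over the signs. These variables are independent and bounded by $Cc_0^2b^{2s+d}$.

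By Hoeffding's lemma, the mixture $\overline{\mathbf P}$ of the $\mathbf P_\sigma$ satisfies
$$1+\chi^2(\overline{\mathbf P},\mathbf P_0)\le\exp\big(Cc_0^4(n^2b^{4s+d}+nb^{4s})\big).$$
For small $c_0$, its total variation distance from $\mathbf P_0$ is thus at most $1/8$.

Consider the event that the ball contains $V_0$ and $\widehat R<c_1R_n/2$. On this event the ball misses every $V_\sigma$. Its probability is therefore at most $1/4$ under $\overline{\mathbf P}$, and at most $3/8$ under $\mathbf P_0$. Coverage at $D_0$ now gives $\mathbf P_0(\widehat R\ge c_1R_n/2)\ge3/8$.

*Upper bound: the center.* Split the sample into three equal parts. On the first, compute the estimator $\widehat V$ of Theorem 2 for $\|\cdot\|_2$. Also repeat Step 2 of Section 4.3 with $\mathcal D$ in place of $\mathcal G$, fitting on all of $G_{\tau_0}$. The data are complete, so Lemma 4 is not needed. This gives a frame $V^0$ with $\|V^0-V\|_\infty\le C\psi_d$ with probability $1-O(1/n)$, uniformly over $\mathcal D$. We condition on the first part and work on this event.

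Among the frames of a countable dense subset of $\mathcal D$ that lie within $2C\psi_d$ of $V^0$ in $\|\cdot\|_\infty$, let $\overline V$ minimize $\|\cdot-\widehat V\|_2$ up to $1/n$. Then
$$\|\overline V-V\|_\infty\le3C\psi_d,\qquad\Lambda:=\|\overline V-V\|_2\le2\|\widehat V-V\|_2+1/n.\tag{23}$$
Let $(\overline\omega_j)$ be the basis dual to $\overline V$. Following [15], we estimate the loss $\Lambda$ from the remaining data.

*The radius for $d\le4s$.* The array $m_{ij}=D[\overline\omega_i^{M-1},\overline\omega_j]$, $i\ne j$, is bounded in $C^s$. By Lemma 3 and (23), $\|m\|_2\asymp\Lambda$. In this paragraph we use the Euclidean norm on arrays.

Let $\widehat m'$ and $\widehat m''$ be kernel estimators of $m$ from the other two parts, with $b=n^{-2/(4s+d)}$. Their common mean $m_b$ satisfies $\|m_b-m\|_2\le Cb^s$. Their covariance operator on $\mathcal L_2(G_*)$ has trace $O(1/(nb^d))$ and, by Young's inequality, norm $O(1/n)$. Hence the inner product $S=\langle\widehat m',\widehat m''\rangle$ satisfies
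$$\mathbf ES=\|m_b\|_2^2,\qquad\operatorname{Var}S\le C\Big(\frac{\|m_b\|_2^2}{n}+\frac1{n^2b^d}\Big)\le C\big(b^{2s}\|m_b\|_2^2+b^{4s}\big).$$
By Chebyshev's inequality, $S\ge\|m_b\|_2^2/2-C_\alpha b^{2s}$ with probability at least $1-\alpha$. So for a large constant $C'_\alpha$, the radius $\widehat R=C'_\alpha(\sqrt{S_+}+b^s)$ gives an honest ball. Its conditional mean is at most $C(\Lambda+b^s)$.

*The radius for $d>4s$.* Here a linear statistic does better. We have
$$\sum_{i\ne j}D[\overline\omega_i^{M-2},\overline\omega_j^2]=\sum_{i\ne j}\sum_k\lambda_k\langle v_k,\overline\omega_i\rangle^{M-2}\langle v_k,\overline\omega_j\rangle^2\asymp|V-\overline V|^2\quad\text{on }G_*.$$
Indeed, every term is nonnegative and $O(|V-\overline V|^2)$, and the terms with $k=i$ give the lower bound by Lemma 3.

Replace $D$ by $Z_\ell$ on the left, multiply by $\mathbf 1\{X_\ell\in G_*\}$, and average over the second part of the sample. The resulting statistic $S$ has $\mathbf ES\asymp\Lambda^2$ and $\operatorname{Var}S\le C/n$. Thus $\widehat R=C'_\alpha(\sqrt{S_+}+n^{-1/4})$ gives an honest ball, with conditional mean radius at most $C(\Lambda+n^{-1/4})$.

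In both cases, cap $\widehat R$ at $2$, which does not affect coverage. Then (23) and Theorem 2 give $\sup_{\mathcal G}\mathbf E\widehat R\le CR_n$. ∎

## 5. Remarks and conclusion

In the imaging case $d=3$, $s=2$, and under (A1)–(A4), the directions of an orthogonal grid can be estimated at the rate $n^{-1/3}$, even where there are no data. If any one of the six grid conditions is dropped, no estimator improves on $n^{-2/7}$, and recovery inside an open unobserved region is impossible. With complete data, a confidence ball can have radius of order $n^{-1/3}$ on grids and still be valid when the grid hypothesis fails.

Only the exponents in Theorems 1 and 2 are free of the dimension and of $\Omega$. The constants depend on both, and our bound grows with each chart needed to cross the unobserved region. The estimators use the parameters of the class, and we give no efficient algorithm for the selection steps. We have not treated fewer than $d$ families, approximate grids, or unobserved regions in which (A2) fails. Comparing imaging protocols in the manner of [1] would require the sharp constants, which also remain open.
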